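\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{A Short Martingale Proof, with Corrections, for Gamma Kernel
Estimation in the Second-Order Jump-Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Wang stated a central limit theorem for Gamma kernel local
linear estimators of the first two infinitesimal moments of an integrated
jump-diffusion. As printed, it holds only vacuously, because no process
with a stationary density satisfies its assumptions. Under the usual
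mixing condition it is false, because the estimators are in general
inconsistent. We change one index in the estimators and prove the theorem
for both moments, at interior and boundary points, with the original rates,
under weaker assumptions and with corrected constants. The proof uses one
law of large numbers and the martingale central limit theorem.
\end{abstract}

\section{Introduction}

A price is often modelled as the accumulation of an unobserved return that
is subject to shocks. This leads to the second-order jump-diffusion
\begin{equation}\label{model}
\left\{\begin{array}{l}
dY_t=X_{t-}\,dt,\\
dX_t=\mu(X_{t-})dt+\sigma(X_{t-})dW_t+\int_{\mathscr E}c(X_{t-},z)\,r(dt,dz).
\end{array}\right.
\end{equation}
Here $W$ is a Brownian motion, and $r$ is an independent compensated
Poisson measure with intensity $f(z)\,dz\,dt$ and marks in
$\mathscr E=\mathbb R\setminus\{0\}$. From discrete observations of $Y$ one
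wants to estimate $\mu$ and
\[
M=\sigma^2+J_2,\qquad\text{where}\quad J_l(y)=\int_{\mathscr E}c^l(y,z)f(z)\,dz .
\]

Without jumps, Gloter \cite{g1,g2} treated parametric estimation, Nicolau
\cite{ni} kernel estimation, and Comte, Genon-Catalot and Rozenholc
\cite{cgr} penalized least squares. Funke and Schmisser \cite{fs} extended
the last method to the drift of a model with jumps. Song and Wang \cite{sw}
combined local linear smoothing with the Gamma kernels of Chen
\cite{c1,c2}. Their main result, Theorem~2, asserts asymptotic normality
at interior and boundary points. Their argument first modifies the
local-time analysis of Hanif \cite{ha} for directly observed $X$. It then
transfers the result to integrated data, sum by sum, through expansions of
the generator. Song, Chen and Wang \cite{scw} later treated fixed-shape
kernels, with the same form of estimator and the same mixing condition.

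Our aim is a simpler proof of the theorem of \cite{sw}. Read literally,
that theorem needs only a few lines, since its hypotheses are contradictory
(Proposition~\ref{p1}). Once they are repaired, its conclusion fails for the
estimators as printed (Proposition~\ref{p2}). \emph{The substantive theorem
proved here is therefore a corrected statement.} Remark~\ref{changes}
lists the changes to the conclusion.

The proof writes a kernel-weighted sum of responses as a single stochastic
integral $\int H\,dN$, up to small errors. One law of large numbers for
$\int H_s^jF(X_s)ds$ then gives the design matrix and the bias ($j=1$), the
variance ($j=2$) and the Lyapunov condition ($j=4$). Both moments and both
kinds of design point are handled together. There is no auxiliary
estimator, local time or generator expansion.

Several ingredients are borrowed. The triangular-weight representation
\eqref{tent} is standard for integrated diffusions \cite{g1,cgr,fs}. So are
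the bias caused by overlapping averages and its removal by a correction or
a lag \cite{g2,ni,cgr}; see also Albrecht and Reich \cite{ar}. The reduction
to an equivalent kernel is classical \cite{fg}, and \cite{scw} also handle
the non-predictable local linear weights by Slutsky's theorem.

Section 2 defines the estimators and gives the assumptions. Section 3 states
the results, Section 4 works out an example, and Section 5 concludes. All
proofs are in Section 6.

\section{Local Linear Estimators and Assumptions}

Let $\Delta=\Delta_n$ be the sampling step, $T=n\Delta$ the time span,
$h=h_n$ the bandwidth and $x=x_n\ge0$ the design point. The Gamma kernel is
\[
K(y)=\frac{y^{x/h}e^{-y/h}}{h^{x/h+1}\Gamma(x/h+1)}\,1_{\{y\ge0\}},
\qquad\text{with standard deviation}\quad b=\sqrt{h(x+h)} .
\]
We suppose throughout that $x\to x_0<\infty$ and
$x/h\to\kappa\in[0,\infty]$. The point is \emph{interior} if
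$\kappa=\infty$. Otherwise it is a \emph{boundary} point, and $x_0=0$.
In both cases
\[
h\le b\le x+h,\qquad h/b\to\gamma:=(1+\kappa)^{-1/2}.
\]
Let the model run from time $-1$, so that the index $0$ is available, and put
\[
\tX_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta},\qquad D_i=\tX_{i+1}-\tX_i .
\]
The letter $m$ stands for either $\mu$ or $M$. The response is
$R_i=D_i/\Delta$ for $m=\mu$ and $R_i=\frac32D_i^2/\Delta$ for $m=M$. The
estimator $\hat m_n(x)$ is the intercept $a_0$ of the minimizer of
\begin{equation}\label{ls}
\sum_{i=1}^n\big(R_i-a_0-a_1(\tX_{i-1}-x)\big)^2K(\tX_{i-1}).
\end{equation}
The minimizer will be seen to be unique with probability tending to one.
The estimator of \cite{sw}, which we denote by $\check m_n(x)$, has the
regressor $\tX_i-x$ in place of $\tX_{i-1}-x$ and is otherwise the same.

\begin{ass}\label{a1}
The functions $\mu,\sigma$ are locally Lipschitz, and
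$|\mu(y)|+|\sigma(y)|\le C(1+|y|)$. For each compact interval $I$ there is
$\zeta\in L^2(f(z)dz)$ such that $|c(y,z)-c(y',z)|\le\zeta(z)|y-y'|$ for
$y,y'\in I$, and $|c(y,z)|\le\zeta(z)(1+|y|)$ for all $y$.
\end{ass}

\begin{ass}\label{a2}
The process $X$ is stationary, with values in an interval $\mathscr D$ and
density $p$. Either $x_0$ is interior to $\mathscr D$, or $x_0=0$ is its left
endpoint. Within $\mathscr D$, $p$ has a limit $p_0\in(0,\infty)$ at $x_0$.
The $\rho$-mixing coefficients of $X$ satisfy $\int_0^\infty\rho(t)dt<\infty$.
\end{ass}

\begin{ass}\label{a3}
$\E|X_0|^q<\infty$ for every $q\ge1$.
\end{ass}

\begin{ass}\label{a4}
$h\to0$, $Tb\to\infty$ and $T\sqrt\Delta/b\to0$.
\end{ass}

\begin{remark}
Assumptions \ref{a1} and \ref{a3} are contained in Assumptions 1 and 4 of
\cite{sw}. As $\rho$ is nonincreasing, its integrability is weaker than their
requirement
\begin{equation}\label{mix}
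\sum_{i\ge1}\rho(i\Delta)=O(\Delta^{-\alpha})\quad\text{with }\alpha<1/2 .
\end{equation}
As $b\ge h$, Assumption \ref{a4} follows from their conditions $h,\Delta\to0$,
$Th^{-1}\sqrt{\Delta\log(1/\Delta)}\to0$ and $Th\Delta^\alpha\to\infty$, for
any $\alpha\ge0$. Their Assumption 3, on $K'$, is not needed. The condition
on $p$, and the smoothness of $m$ in Theorem \ref{t2}, are implicit in
\cite{sw}, where the statement divides by $p$ and the proof uses $p''$ and
$m'''$.
\end{remark}

\section{Large Sample Properties}

Write
\[
\Sigma_\mu=\frac{M(x_0)}{p_0},\qquad
\Sigma_M=\frac{21}{20}\,\frac{J_4(x_0)}{p_0},\qquad
A_\kappa=\frac{\Gamma(2\kappa+1)}{2^{2\kappa+1}\Gamma^2(\kappa+1)} .
\]

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a4}, $\hat m_n(x)-m(x)\pto0$ for $m=\mu$ and
$m=M$.
\end{theorem}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $m\in\{\mu,M\}$ be $C^2$ on a
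neighbourhood of $x_0$ in $[0,\infty)$.

(i) For interior $x$, if $h=O(T^{-2/5})$, then
\[
x^{1/4}\sqrt{Th^{1/2}}\Big(\hat m_n(x)-m(x)-h\,\frac x2\,m''(x)\Big)
\dto\mathcal N\Big(0,\frac{\Sigma_m}{2\sqrt\pi}\Big).
\]

(ii) For boundary $x$, if $h=O(T^{-1/5})$, then
\[
\sqrt{Th}\Big(\hat m_n(x)-m(x)-h^2\,\frac{\kappa-2}2\,m''(x)\Big)
\dto\mathcal N\Big(0,\frac{2\kappa+5}{2\kappa+2}\,A_\kappa\Sigma_m\Big).
\]
\end{theorem}

\begin{remark}\label{changes}
For the drift at a fixed $x>0$, this is exactly the limit law stated in
\cite{sw}. Otherwise three constants differ. At the boundary the bias has
$\kappa-2$ in place of $\kappa+2$, and the variance gains the factor
$(2\kappa+5)/(2\kappa+2)$. These two come from the usual local linear
formulas \cite{fg} applied to a shifted Gamma density, whose odd moments are
not negligible. The third is the factor $21/20$ for $M$, which appears in
neither \cite{sw} nor \cite{scw}. A jump at relative position $t$ in a
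sampling interval enters two responses, with total weight
$\frac32(t^2+(1-t)^2)$. This weight has mean $1$ and mean square $21/20$.
\end{remark}

The next two results explain why the statement had to be changed. They are
not used in proving the theorems.

\begin{proposition}\label{p1}
Under Assumptions \ref{a1} and \ref{a3}, no stationary solution $X$ with a
density satisfies \eqref{mix} as $\Delta\to0$. Thus Theorem 2 of \cite{sw}, as
printed, is vacuously true.
\end{proposition}

\begin{proposition}\label{p2}
Let Assumptions \ref{a1}--\ref{a4} hold, and put $\beta_\mu=M/6$ and
$\beta_M=J_3/8$.

(i) If $x>0$ is fixed, $p$ is differentiable at $x$ and $Th^{3/2}\to\infty$,
then
\[
\check m_n(x)\pto m(x)-\beta_m(x)\Big(\frac1x+\frac{p'(x)}{p(x)}\Big).
\]

(ii) For boundary $x$, $\;h\,\check m_n(x)\pto-\beta_m(0)/(\kappa+1)$.
\end{proposition}

\section{An Explicit Example}

Let $X$ follow $dX_t=-(1+X_t)dt+\sqrt2\,dW_t$ between the events of a
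unit-rate Poisson process. At each event, reset it to an independent
$\mathcal N(-1,1)$ value. This is model \eqref{model} with $f$ the standard
normal density, $c(y,z)=z-1-y$ and $\mu(y)=-2(1+y)$. Hence
\[
M(y)=3+(1+y)^2,\qquad J_3(y)=-3(1+y)-(1+y)^3 .
\]
Both mechanisms preserve the law $\mathcal N(-1,1)$. A reset erases the past,
so $\rho(t)\le e^{-t}$. Take $\Delta=T^{-3}$, with $h=T^{-2/5}$ at $x=1$ and
$h=T^{-1/5}$ at $x=0$. Then Assumptions \ref{a1}--\ref{a4} hold and both
theorems apply to $\hat m_n$. For $\check m_n$, Proposition \ref{p2} gives
\begin{gather*}
\check\mu_n(1)\pto\mu(1)+\tfrac76,\qquad \check M_n(1)\pto M(1)-\tfrac74,\\
h\check\mu_n(0)\pto-\tfrac23,\qquad h\check M_n(0)\pto\tfrac12 .
\end{gather*}
So all four limit laws of \cite[Theorem 2]{sw} fail in this model.

The simulations in \cite{sw} would not reveal this. As described there, they
use an Euler step equal to the sampling step. Then $\tX_i$ is the Euler
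value at time $(i-1)\Delta$, and successive increments $D_i$ do not overlap.

\section{Conclusion}

When the regressor is lagged like the argument of the kernel, the local linear
estimators are consistent and asymptotically normal at the rates announced
in \cite{sw}. The lag makes the kernel weights predictable, which is also
what makes the proof short. On the scale $b$, interior and boundary points
differ only in the shape of the limiting kernel.

\section{Proofs}

Constants $C,\lambda>0$ do not depend on $n$, which is taken large. By
Assumption \ref{a1}, $\mu$ and $M$ are locally Lipschitz and grow at most
quadratically. Stationarity and It\^o's isometry give
\begin{equation}\label{inc}
\|X_s-X_t\|_2\le C|s-t|^{1/2},\qquad|s-t|\le1 .
\end{equation}
Assumption \ref{a4} gives $T\sqrt\Delta\to0$ and
$\sqrt\Delta/b^2=o(1/(Tb))\to0$.

Apart from basic stochastic calculus, we use only the martingale central limit
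theorem \cite[Chapter 5, \S5]{lsh}, in Lyapunov form. Let $L^n$ be
square-integrable martingales on $[0,t_n]$, starting at $0$. If
$\langle L^n\rangle_{t_n}\pto v$ for a constant $v\ge0$, and
$\E\sum_{s\le t_n}(L^n_s-L^n_{s-})^4\to0$, then $L^n_{t_n}\dto\mathcal N(0,v)$.

\subsection{Technical Lemmas and Their Proofs}

Call a sequence of Borel functions $g_n$ \emph{regular with limit $g$} if
\begin{itemize}
\item $|g_n(u)|\le Ce^{-\lambda|u|}$, and $g_n(u)=0$ when $x+bu<0$;
\item $g_n\to g$ locally uniformly outside a finite set, outside which $g$ is
continuous.
\end{itemize}
Regularity is preserved by taking powers, and by multiplying by functions that
converge locally uniformly to a continuous limit and have a common polynomial
bound.

\begin{lemma}\label{l1}
The sequence $k_n(u)=bK(x+bu)$ is regular. Its limit $k$ is the standard
normal density if $\kappa=\infty$. Otherwise $k$ is the density of
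$\gamma(Z-\kappa)$, where $Z$ is Gamma with shape $\kappa+1$ and scale $1$.
In both cases the first three moments of $k$ are $\gamma$, $1+\gamma^2$ and
$5\gamma+\gamma^3$.
\end{lemma}

\begin{proof}
Put $\nu=x/h+1$ and $w=u-\nu^{-1/2}$. For $x+bu>0$,
\begin{equation}\label{kn}
k_n(u)=\frac{\nu^{\nu-1/2}e^{-\nu}}{\Gamma(\nu)}
\Big(1+\frac w{\sqrt\nu}\Big)^{\nu-1}e^{-w\sqrt\nu},\qquad
\frac{k_n'(u)}{k_n(u)}=-u\,\frac{x+h}{x+bu}.
\end{equation}
The first formula, with Stirling's formula if $\nu\to\infty$, gives the
convergence and $k_n(0)\le C$. Since $x+bu\le(x+h)(1+|u|)$, the second shows
that $\log k_n$ decreases away from $0$, at rate at least $1/2$ when $|u|\ge1$.
Hence $k_n(u)\le Ce^{-|u|/2}$. Finally, $k$ has mean $\gamma$, variance $1$ and
third central moment $2\gamma$.
\end{proof}

Call $F$ \emph{admissible} if $\E F(X_0)^2<\infty$ and $F$ is finite and
continuous at $x_0$ within the closure of $\mathscr D$. Clearly $1$ and $M$ are
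admissible. The next lemma spares us any further hypothesis on $c$.

\begin{lemma}\label{l2}
$J_l$ is admissible for every integer $l\ge2$.
\end{lemma}

\begin{proof}
The martingale $X_t-X_0-\int_0^t\mu(X_s)ds$ has all moments. By the
inequalities of Doob and Burkholder--Davis--Gundy, so do
$\sup_{0\le s\le1}|X_s|$ and $[X]_1$. Compensating the jumps and using
stationarity,
\[
\E[(1+X_0^2)J_{2l-2}(X_0)]\le
\E\Big[\sup_{0\le s\le1}(1+X_s^2)\,[X]_1^{\,l-1}\Big]<\infty .
\]
By Cauchy--Schwarz, $(\int|c(y,z)|^lf(z)dz)^2\le C(1+y^2)J_{2l-2}(y)$, so
$J_l(X_0)\in L^2$. For $y<y'$ near $x_0$, the Lipschitz bound on $c$ and
Cauchy--Schwarz give
\[
\int|c^l(y',z)-c^l(y,z)|f(z)dz\le C\int_y^{y'}J_{2l-2}(w)^{1/2}dw .
\]
The last integrand is Lebesgue integrable near $x_0$ in $\mathscr D$, since $p$
is bounded below there. Thus $J_l$ is finite and continuous at $x_0$.
\end{proof}

Put $U_i=(\tX_{i-1}-x)/b$ and $V_s=(X_s-x)/b$. Let $a$ be a continuous function
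that vanishes outside $(-1,1)$ and has integral $1$. Given a regular sequence
$g_n$, define
\[
H_s=\sum_{i=1}^ng_n(U_i)\,a(s/\Delta-i),\qquad
\vartheta(t)=\sum_{i\in\mathbb Z}a(t-i),\qquad
\theta_j=\int_0^1\vartheta(t)^jdt .
\]
The function $\vartheta$ has period $1$, and $\theta_1=1$. The process $H$ is
uniformly bounded and vanishes outside $[0,T+\Delta]$. It is predictable,
because $U_i$ is known at time $(i-1)\Delta$.

\begin{lemma}\label{l3}
For admissible $F$ and every integer $j\ge1$,
\[
\frac1{Tb}\int H_s^jF(X_s)\,ds\longrightarrow
\theta_j\,p_0F(x_0)\int g^j\quad\text{in }L^1 .
\]
In particular, with $j=1$ and $F=1$,
$\;(nb)^{-1}\sum_{i=1}^ng_n(U_i)\pto p_0\int g$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that $F$ and $p$ are bounded on
$\mathscr D\cap[x_0-2\delta,x_0+2\delta]$. If
$|\psi_n(u)|\le Ce^{-\lambda|u|}$ and $\Phi$ is one of $F,|F|,F^2$, then
\begin{equation}\label{dom}
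\frac1b\,\E[\psi_n(V_0)\Phi(X_0)]
=\int_{|bu|\le\delta}\psi_n(u)\,(\Phi p)(x+bu)\,du+O(b^{-1}e^{-\lambda\delta/b}),
\end{equation}
with $\Phi p=0$ off $\mathscr D$. Dominated convergence applies to this
integral. Consider
\[
I_n=\frac1{Tb}\int_0^T\vartheta(s/\Delta)^jg_n(V_s)^jF(X_s)\,ds .
\]
By \eqref{dom} and periodicity, $\E I_n$ tends to the stated limit. By mixing
and \eqref{dom},
\begin{equation}\label{var}
\operatorname{Var}I_n\le\frac C{Tb^2}\,\E[g_n(V_0)^{2j}F(X_0)^2]
\int_0^\infty\rho(t)dt=O\Big(\frac1{Tb}\Big).
\end{equation}

It remains to compare $H_s$ with $\vartheta(s/\Delta)g_n(V_s)$. Put
$\varepsilon=\Delta^{1/4}/b$, which tends to $0$. Let $\omega_n(u)$ be the
oscillation of $g_n$ on $(u-\varepsilon,u+\varepsilon)$. Then
$\omega_n(u)\le Ce^{-\lambda|u|}$, and $\omega_n\to0$ almost everywhere.
Fix $s\in[\Delta,T]$. At most two integers $i$ satisfy $|s/\Delta-i|<1$, and
they lie in $\{1,\dots,n\}$. By \eqref{inc} and Chebyshev's inequality, the
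event that $|U_i-V_s|\ge\varepsilon$ for one of them has probability at most
$C\Delta/(b\varepsilon)^2=Cb^2\varepsilon^2$. Using Cauchy--Schwarz on this
event and $\omega_n$ on its complement, we get
\[
\frac1b\,\E\big|\{H_s^j-\vartheta(s/\Delta)^jg_n(V_s)^j\}F(X_s)\big|
\le C\varepsilon+\frac Cb\,\E[\omega_n(V_0)|F(X_0)|].
\]
The right side does not depend on $s$, and tends to $0$ by \eqref{dom}. The
intervals $[0,\Delta]$ and $[T,T+\Delta]$ contribute $O(\Delta/(Tb))$.
\end{proof}

\begin{lemma}\label{l4}
For $m\in\{\mu,M\}$ and every regular sequence $g_n$ with limit $g$,
\[
\frac1{nb}\sum_{i=1}^ng_n(U_i)\{R_i-m(\tX_{i-1})\}
=\frac{\xi_n}{\sqrt{Tb}}+o_p(b^2),\qquad
\xi_n\dto\mathcal N\Big(0,\,p_0^2\,\Sigma_m\!\int g^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=(1-|t|)_+$, $\phi_i(s)=\phi(s/\Delta-i)$ and
$D_i(s)=\int_{-1}^s\phi_i\,dX$. Integration by parts gives
$D_i(s)=\phi_i(s)X_s-\int_{-1}^s\phi_i'(t)X_t\,dt$. Taking $s$ large, and then
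applying It\^o's formula, we find
\begin{equation}\label{tent}
D_i=\int\phi_i\,dX,\qquad
D_i^2=\int\phi_i^2\,d[X]+2\int\phi_i(s)D_i(s-)\,dX_s .
\end{equation}
The two expressions for $D_i(s)$ also give
\begin{equation}\label{Dmom}
\|D_i(s)\|_2\le C\sqrt\Delta,\qquad\|D_i(s)\|_q\le3\|X_0\|_q\quad(q\ge1).
\end{equation}
Choose the weight $a$ and a martingale $N$ as follows. Here
$d\langle N\rangle_s=v(X_s)ds$, and the sum of the fourth powers of the jumps
of $N$ has compensator $\int v_4(X_s)ds$.
\[
\begin{array}{c|ccccc}
m&a&dN_s&v&v_4&\theta_2\\ \hline
\mu&\phi&dX_s-\mu(X_s)ds&M&J_4&1\\
M&\frac32\phi^2&d[X]_s-M(X_s)ds&J_4&J_8&21/20
\end{array}
\]
The last entry is $\frac94\int_0^1(t^2+(1-t)^2)^2dt$. By \eqref{tent}, the
left side of the lemma, multiplied by $Tb$, equals
\begin{equation}\label{dec}
\int H\,dN+\int G\,dX
+\sum_{i=1}^ng_n(U_i)\int a(s/\Delta-i)\{m(X_s)-m(\tX_{i-1})\}ds,
\end{equation}
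where $G=0$ for $m=\mu$, and $G_s=3\sum_ig_n(U_i)\phi_i(s)D_i(s-)$ for $m=M$.

For the first term, Lemmas \ref{l2} and \ref{l3} give
\[
\frac1{Tb}\int H_s^2v(X_s)ds\pto\theta_2p_0v(x_0)\int g^2,\qquad
\frac1{(Tb)^2}\,\E\int H_s^4v_4(X_s)ds\to0 .
\]
Since $\theta_2p_0v(x_0)=p_0^2\Sigma_m$, the martingale central limit theorem
shows that $(Tb)^{-1/2}\int H\,dN$ has the required normal limit.

For the second term, $G$ is predictable and has at most two nonzero summands at
each time. By \eqref{Dmom} and H\"older's inequality,
$\E[(|G_s|+G_s^2)(1+X_s^2)]\le C\sqrt\Delta$. Separating the drift and
martingale parts of $X$ gives
\begin{equation}\label{rem}
\E\Big|\int G\,dX\Big|\le CT\sqrt\Delta+C(T\sqrt\Delta)^{1/2}\to0 .
\end{equation}

For the third term, $m$ is locally Lipschitz with at most quadratic growth, so
$|m(y)-m(y')|\le C(1+|y|)|y-y'|$ whenever $|y'-x|\le1$. If instead
$|\tX_{i-1}-x|>1$, then $|g_n(U_i)|\le Ce^{-\lambda/b}$. By \eqref{inc}, this
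term therefore has $L^1$ norm at most
$CT(\sqrt\Delta+e^{-\lambda/b})=o(1)+o(Tb^3)$. Dividing \eqref{dec} by $Tb$
completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\begin{proof}
The normal equations for \eqref{ls} give
\begin{equation}\label{ne}
\hat m_n(x)=\frac{S_2P_0-S_1P_1}{S_0S_2-S_1^2},\qquad
(S_j,P_j)=\frac1{nb}\sum_{i=1}^nU_i^jk_n(U_i)\,(1,R_i).
\end{equation}
By Lemmas \ref{l1} and \ref{l3},
\begin{equation}\label{S}
(S_0,S_1,S_2)\pto p_0(1,\gamma,1+\gamma^2),\qquad S_0S_2-S_1^2\pto p_0^2 .
\end{equation}
By Lemma \ref{l4}, replacing $R_i$ by $m(\tX_{i-1})=m(x+bU_i)$ changes $P_j$ by
$o_p(1)$. The sequence $u^jk_n(u)m(x+bu)$ is regular, so Lemma \ref{l3} yields
$(P_0,P_1)\pto m(x_0)p_0(1,\gamma)$. Hence $\hat m_n(x)\pto m(x_0)=\lim m(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Let $\tau_n(u)=b^{-2}\{m(x+bu)-m(x)-m'(x)bu\}$. On $\{x+bu\ge0\}$, Taylor's
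formula and quadratic growth give $|\tau_n(u)|\le Cu^2$, and
$\tau_n(u)\to\frac12m''(x_0)u^2$ uniformly for bounded $u$. A local linear fit
reproduces affine functions, so
\begin{gather*}
\hat m_n(x)-m(x)=\frac{S_2Q_0-S_1Q_1}{S_0S_2-S_1^2},\\
Q_j=\frac1{nb}\sum_{i=1}^nU_i^jk_n(U_i)\{R_i-m(\tX_{i-1})+b^2\tau_n(U_i)\}.
\end{gather*}
By Lemmas \ref{l3} and \ref{l4}, $Q_j=O_p(\eta_n)$ with
$\eta_n=b^2+(Tb)^{-1/2}$. By \eqref{S}, the ratio is therefore
$p_0^{-1}\{(1+\gamma^2)Q_0-\gamma Q_1\}+o_p(\eta_n)$. Set
\[
g_n(u)=(1+\gamma^2-\gamma u)k_n(u),\qquad g(u)=(1+\gamma^2-\gamma u)k(u).
\]
Lemma \ref{l1} gives
$\int u^2g=(1+\gamma^2)^2-\gamma(5\gamma+\gamma^3)=1-3\gamma^2$. Applying
Lemma \ref{l4} to $g_n$ and Lemma \ref{l3} to $g_n\tau_n$, we obtain
\begin{equation}\label{main}
\hat m_n(x)-m(x)=\frac{1-3\gamma^2}2\,b^2m''(x_0)+o_p(b^2)+\frac{\xi_n'}{\sqrt{Tb}},
\quad\xi_n'\dto\mathcal N\Big(0,\Sigma_m\!\int g^2\Big).
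\end{equation}
In both parts of the theorem $Tb^5=O(1)$, so terms of order $o_p(b^2)$ vanish
after multiplication by $\sqrt{Tb}$. Only the constants remain to be identified.

In (i), $\gamma=0$, $b^2\sim xh$ and $\int g^2=1/(2\sqrt\pi)$, as required.

In (ii), $b\sim h/\gamma$, so $(1-3\gamma^2)b^2=(\kappa-2)h^2+o(b^2)$, and the
variance on the scale $\sqrt{Th}$ is $\gamma\Sigma_m\int g^2$. The substitution
$u=\gamma(y-\kappa)$ gives
\begin{align*}
\gamma\int g^2
&=\int_0^\infty\Big(2-\frac y{\kappa+1}\Big)^2
\frac{y^{2\kappa}e^{-2y}}{\Gamma^2(\kappa+1)}\,dy\\
&=A_\kappa\Big(4-\frac{2(2\kappa+1)}{\kappa+1}+\frac{2\kappa+1}{2(\kappa+1)}\Big)
=\frac{2\kappa+5}{2\kappa+2}\,A_\kappa .
\end{align*}
This proves (ii).
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

\begin{proof}
Since $X_0$ has a density, $\operatorname{Var}X_0>0$. By \eqref{inc},
\[
\rho(t)\ge\operatorname{Corr}(X_0,X_t)
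=1-\frac{\E(X_t-X_0)^2}{2\operatorname{Var}X_0}\ge\frac12
\]
on some interval $(0,t_0]$. Hence
$\sum_{i\ge1}\rho(i\Delta)\ge\frac12\lfloor t_0/\Delta\rfloor$, which is not
$O(\Delta^{-\alpha})$ for any $\alpha<1$.
\end{proof}

\subsection{Proof of Proposition \ref{p2}}

\begin{proof}
The estimator $\check m_n(x)$ is given by \eqref{ne} with $U_i^j$ replaced by
$(U_i+D_{i-1}/b)^j$. Denote the resulting sums by $S_j',P_j'$. The functions
$k_n$ and $uk_n$ are uniformly bounded, so \eqref{Dmom} gives
$S_j'-S_j=O_p(\sqrt\Delta/b^2)=o_p(1)$ for $j\le2$. Moreover,
\[
P_0'=P_0,\qquad P_1'=P_1+\frac{\Lambda_n}b,\qquad
\Lambda_n=\frac1{nb}\sum_{i=1}^nk_n(U_i)D_{i-1}R_i .
\]
To evaluate $\Lambda_n$, use It\^o's formula:
\begin{align*}
D_{i-1}D_i&=\int\phi_{i-1}\phi_i\,d[X]
+\int\{\phi_{i-1}D_i+\phi_iD_{i-1}\}(s-)\,dX_s,\\
D_{i-1}D_i^2&=\sum_s\phi_{i-1}(s)\phi_i(s)^2(X_s-X_{s-})^3\\
&\quad+\int\{\phi_{i-1}D_i^2+2\phi_iD_{i-1}D_i\}(s-)\,dX_s\\
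&\quad+\int\{2\phi_{i-1}\phi_iD_i+\phi_i^2D_{i-1}\}(s-)\,d[X]_s .
\end{align*}
Each expression in braces vanishes outside $((i-1)\Delta,(i+1)\Delta)$.
Multiplied by $k_n(U_i)$ and summed over $i$, it gives a predictable process $G$
with $\E[(|G_s|+G_s^2)(1+X_s^2)]\le C\sqrt\Delta$, by \eqref{Dmom}. The
corresponding integrals are negligible, by the estimate \eqref{rem} and by
$\E\int|G|\,d[X]\le CT\sqrt\Delta$. Thus
$\Lambda_n=(Tb)^{-1}\int H\,dB+o_p(1)$, where $g_n=k_n$ and
\begin{align*}
a(t)&=6\phi(t+1)\phi(t),&B_t&=\tfrac16[X]_t&&\text{for }m=\mu,\\
a(t)&=12\phi(t+1)\phi(t)^2,&B_t&=\tfrac18\textstyle\sum_{0<s\le t}(X_s-X_{s-})^3
&&\text{for }m=M .
\end{align*}
The compensator of $B$ is $\int\beta_m(X_s)ds$. Its martingale part contributes
a term of variance $O(1/(Tb))$, by Lemma \ref{l3} with $j=2$ and $F=J_4$ or
$J_6$. Lemma \ref{l3} with $j=1$ now gives $\Lambda_n\pto p_0\beta_m(x_0)$.
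Therefore
\begin{equation}\label{bad}
\check m_n(x)=m(x_0)+o_p(1)
-\frac{S_1'}b\Big(\frac{\beta_m(x_0)}{p_0}+o_p(1)\Big).
\end{equation}
Since $hS_1'/b\pto\gamma^2p_0$, part (ii) follows.

For (i) we need $S_1'$ up to $o_p(b)$. Here $\nu\to\infty$ and
$Tb^3\to\infty$. The functions $uk_n(u)$ are then uniformly Lipschitz. Indeed,
with $t=(x+bu)/(x+h)$, formula \eqref{kn} gives $(uk_n)'=k_n-u^2k_n/t$. This is
bounded for $t\ge1/2$ by Lemma \ref{l1}. For $0<t<1/2$ and $\nu\ge4$,
\[
u^2k_n(u)/t\le C\nu\,t^{\nu-2}e^{\nu(1-t)}\le C\nu(\sqrt e/2)^\nu\le C .
\]
Put $S^*=(Tb)^{-1}\int_0^TV_sk_n(V_s)ds$. By \eqref{inc},
$S_1'-S^*=O_p(\sqrt\Delta/b^2)=o_p(b)$. By \eqref{var},
$\operatorname{Var}S^*=O(1/(Tb))=o(b^2)$. Finally, $\int uk_n=h/b$, so
\eqref{dom} and dominated convergence give
\[
\E S^*=p(x)\,h/b+b\,p'(x)+o(b).
\]
As $h/b^2\to1/x$, we conclude that $S_1'/b\pto p(x)/x+p'(x)$. Inserting this in
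\eqref{bad} proves (i).
\end{proof}

\end{document}
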